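# Asymptotic calibration by cycles

Claude

*Autonomous unpublished manuscript*

## SUMMARY

How little is needed to prove that a randomised forecaster can be calibrated whatever the data? We give a rule whose existence rests on the pigeonhole principle and whose analysis rests on one quadratic identity. Send each point of a finite grid to the grid point nearest the empirical frequency that has accompanied it as a forecast. This map has a cycle, and the forecaster picks a point of the cycle uniformly at random. On a sufficiently fine grid the rule is ε-calibrated against any adversary who sees the past but not the current draw, which gives the theorem of Foster & Vohra (1998). The same proof covers any finite number of outcomes. It uses no minimax, approachability or fixed point theorem, and no equation has to be solved for the probabilities.

*Some key words*: Adaptive adversary; Brier score; Calibration; Pigeonhole principle; Randomised forecast.

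## 1. INTRODUCTION

A forecaster is calibrated if, for each $p$, it rains on about a fraction $p$ of the days to which he assigns probability $p$ (Dawid, 1982). No deterministic rule has this property for all sequences of weather (Oakes, 1985). Foster & Vohra (1998) proved that a randomised rule can have it to any prescribed accuracy, even when the weather responds to earlier forecasts. Their rule draws from an invariant vector of a matrix of regrets. Their proof compares the calibration score with an averaged score, compares that with the regrets, and controls the regrets by a smooth potential.

Many other proofs have followed. Hart's argument, written up in Hart (2025), applies the minimax theorem to a game of fixed length and does not exhibit a rule. Fudenberg & Levine (1999) apply the minimax theorem in each round. Foster (1999), Hart & Mas-Colell (2000) and Mannor & Stoltz (2010) use the approachability theorem of Blackwell (1956). Peng (2025) and Fishelson & Mohri (2026) mix averages of past outcomes with weights fixed in advance; their guarantees are designed for high dimensions and need a number of rounds exponential in the reciprocal of the accuracy. The construction that Hart (2025) singles out as the simplest is that of Foster & Hart (2021, § 5), which is for two outcomes.

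Our aim is a simpler proof that is constructive and works for any finite number of outcomes. It starts from an idea of Foster & Hart (2023), and replaces their use of the minimax theorem by the fact that a map from a finite set to itself has a cycle. The result we reprove is that an explicit ε-calibrated rule exists; our rule is different from that of Foster & Vohra. The rule is in § 5, and the entire proof is the one that opens § 6. The corollaries that follow it recover the further claims of the original paper.

## 2. NOTATION AND DEFINITIONS

We work with two outcomes, and give the constants for more outcomes after the proof. Let $X_t=1$ if it rains in round $t$, and $X_t=0$ otherwise. The forecast $f_t$ lies in the grid

$$A=\{0,1/k,2/k,\ldots,1\},$$

where $k$ is a positive integer. Let $n_t(a)$ count the rounds $s\leqslant t$ with $f_s=a$, and let $\rho_t(a)$ be the mean of $X_s$ over those rounds. If there are none, put $\rho_t(a)=a$. The calibration score is

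$$C_t=\frac1t\sum_{a\in A}n_t(a)\{\rho_t(a)-a\}^2,$$

with $C_0=0$.

## 3. RULES OF THE GAME

The adversary, Nature, is adaptive. She knows the forecaster's rule, and may choose $X_t$, at random if she wishes, in the light of all earlier forecasts and outcomes. The one thing hidden from her is the forecaster's randomisation in the current round. Formally, that randomisation is independent of the $\sigma$-field

$$\mathcal F_t=\sigma(f_1,\ldots,f_{t-1},X_1,\ldots,X_t).$$

Note that $\mathcal F_t$ includes the current outcome $X_t$.

DEFINITION (Foster & Vohra, 1998). *A randomised rule is ε-calibrated if, for every strategy of Nature,*

$$\lim_{t\to\infty}\mathrm{pr}(C_t<\varepsilon)>1-\varepsilon.$$

## 4. TWO ARGUMENTS OF FOSTER AND HART

We describe the two closest earlier arguments, to make clear what is borrowed and what is saved. Neither is assumed later.

Foster & Hart (2021, § 5) look at the errors $\rho_{t-1}(a)-a$, which are nonnegative at $a=0$ and nonpositive at $a=1$. If an error vanishes, they forecast that point. Otherwise they find two neighbours whose errors have opposite signs, and solve for the probabilities that make the expected error zero. They then bound what this hedge leaves over in the one-step change of the score. The construction depends on the order of the real line, and for more outcomes they turn to minimax or fixed point theorems.

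Foster & Hart (2023) compare each forecast $a$ with its correction $\rho_{t-1}(a)$. Using the variance updating formula of Welford (1962), they show that making this correction in every round lowers the Brier score, that is the mean squared error, by $C_t$, up to a term of order $t^{-1}\log t$ for a fixed grid. A forecaster is therefore calibrated if he does about as well as his own corrections. They obtain a distribution with this property from the minimax theorem. Our identity (2), and the harmonic sum after it, are taken from their argument.

What we add is the choice of distribution. If corrections are rounded to the nearest grid point, correcting becomes a map of $A$ into itself. A uniform draw from a cycle of this map has *the same distribution* as its own correction, so the two have the same expected loss whatever the outcome. To our knowledge this rule has not been given before, but it has relatives. Blum & Mansour (2007) play an invariant distribution of a Markov chain of recommended corrections, and Fishelson et al. (2025) apply this to calibration with randomised rounding. Our rule can be seen as a case of that scheme in which the chain is deterministic, so that an invariant distribution can be read off. Zhang et al. (2024) use the uniform distribution on successive iterates of a map as an approximate substitute for a fixed point.

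## 5. CONSTRUCTING THE FORECAST

For $a\in A$, let $g_t(a)$ be the point of $A$ nearest to $\rho_{t-1}(a)$, with ties broken in any fixed way.

*The cycle rule.* In round $t$, list $0,\ g_t(0),\ g_t(g_t(0)),\ldots$ until a value repeats. Draw $f_t$ uniformly from the cycle so found.

A value must repeat because $A$ is finite, so the rule is well defined. For an example of a cycle, take $k=10$ and suppose that the forecasts $0.2$, $0.7$ and $0.4$ have been followed by rain 68%, 41% and 23% of the time respectively. Then $0.2\to0.7\to0.4\to0.2$, and if this is the cycle reached, each of the three is forecast with probability $\frac13$.

THEOREM 1. *Let*

$$b_t=\frac1k+\frac{(k+1)(1+\log t)}{t}.$$

*Under the cycle rule, for every strategy of Nature, every $t\geqslant1$ and every $u>0$,*

$$E(C_t)\leqslant b_t,\qquad \mathrm{pr}(C_t\geqslant b_t+u)\leqslant\frac1{tu^2}.\tag{1}$$

*In particular, if $k>1/\varepsilon$ then $\mathrm{pr}(C_t<\varepsilon)\to1$, uniformly over Nature's strategies, and the rule is ε-calibrated.*

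## 6. PROOF THAT THE RULE WORKS

*Proof of Theorem* 1. Put

$$D_s=(X_s-f_s)^2-\{X_s-g_s(f_s)\}^2,\qquad M_t=D_1+\cdots+D_t.$$

Given $\mathcal F_s$, the outcome $X_s$ is fixed and $f_s$ is uniform on a set that $g_s$ permutes. Hence $E(D_s\mid\mathcal F_s)=0$. The $D_s$ are therefore uncorrelated, and $|D_s|\leqslant1$, so $E(M_t)=0$ and $E(M_t^2)\leqslant t$.

Now fix a round $s$, and write $a=f_s$, $x=X_s$, $r=\rho_{s-1}(a)$ and $n=n_s(a)$. Only the term belonging to $a$ changes in this round, so

$$\begin{aligned}
sC_s-(s-1)C_{s-1}&=\frac{\{(n-1)(r-a)+(x-a)\}^2}{n}-(n-1)(r-a)^2\\
&=(x-a)^2-(x-r)^2+\frac{(x-r)^2}{n}.
\end{aligned}\tag{2}$$

All the points lie in $[0,1]$, so $\{x-g_s(a)\}^2-(x-r)^2\leqslant2|g_s(a)-r|\leqslant1/k$. Thus (2) is at most $D_s+1/k+1/n$.

Sum over $s\leqslant t$. The successive uses of any one grid point have $n=1,2,\ldots$, so their terms $1/n$ total at most $1+\log t$. Therefore

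$$C_t\leqslant b_t+M_t/t.\tag{3}$$

Taking expectations gives the first part of (1), and Chebyshev's inequality gives the second. For the last assertion take $u=\varepsilon-b_t$, which tends to $\varepsilon-1/k>0$. □

With $d$ outcomes only the constants change. Let $X_t$ be the unit vector in $\mathbb R^d$ that indicates the outcome, and let $A$ consist of the probability vectors whose coordinates are multiples of $1/k$. Start the list in the rule at any fixed point of this grid, and read squares as squared Euclidean norms. Identity (2) is unchanged. Any two probability vectors are within $\sqrt2$ of each other, and each is within $\sqrt d/k$ of $A$, as one sees by rounding each coordinate up or down so as to preserve the sum. Hence $|D_s|\leqslant2$, and (2) is at most $D_s+\sqrt{8d}/k+2/n$. So (1) holds with

$$b_t=\frac{\sqrt{8d}}{k}+\frac{2|A|(1+\log t)}t$$

and with $4/(tu^2)$ in place of $1/(tu^2)$. The rule is ε-calibrated whenever $k>\sqrt{8d}/\varepsilon$.

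This completes the main result, and from here on we return to two outcomes. Foster & Vohra remark that an accuracy of order $t^{-1/3}$ is attainable, and sketch a nonconstructive argument for almost sure convergence. Both conclusions follow if we let the grid grow, with no need to restart.

COROLLARY 1. *In round $s$ use the cycle rule with $k=k_s$, the largest power of $2$ not exceeding $\sqrt s$, and keep all past counts and frequencies. Then, for every strategy of Nature, $E(C_t)=O(t^{-1/2}\log t)$ with an absolute constant, and $C_t\to0$ almost surely.*

*Proof.* The grids are nested, so at most $\sqrt t+1$ different forecasts are used by round $t$. Also $\sum_{s\leqslant t}1/k_s\leqslant\sum_{s\leqslant t}2/\sqrt s\leqslant4\sqrt t$. The summation that gave (3) now gives

$$tC_t\leqslant M_t+4\sqrt t+(\sqrt t+1)(1+\log t),$$

and the bound on $E(C_t)$ follows. Since $E\sum_m(M_{m^2}/m^2)^2\leqslant\sum_m m^{-2}<\infty$, we have $M_{m^2}/m^2\to0$ almost surely. As $|M_t-M_{m^2}|\leqslant2m$ for $m^2\leqslant t<(m+1)^2$, we conclude that $M_t/t\to0$ almost surely. □

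For a fixed grid, the estimates of Foster & Vohra contain a rounding term $1/(4k^2)$ where ours has $1/k$. The difference does not matter for ε-calibration, but it can be removed by combining (2) with the randomised rounding and the averaging over iterates mentioned in § 4.

COROLLARY 2. *Modify the rule as follows. In round $s$ put $a_0=0$, and obtain $a_{j+1}$ by rounding $\rho_{s-1}(a_j)$ at random to an adjacent grid point, without bias. Forecast $f_s=a_J$, where $J$ is uniform on $\{0,\ldots,s-1\}$ and independent of the $a_j$. Then, for every strategy of Nature, (1) holds with*

$$b_t=\frac1{4k^2}+\frac{(k+2)(1+\log t)}t.$$

*Proof.* Put $W_s=(X_s-f_s)^2-\{X_s-\rho_{s-1}(f_s)\}^2$. Unbiased rounding increases an expected squared error by the variance of the rounding, which is at most $1/(4k^2)$. Hence

$$E(W_s\mid\mathcal F_s)\leqslant\frac1{4k^2}+\frac1s\sum_{j=0}^{s-1}E\{(X_s-a_j)^2-(X_s-a_{j+1})^2\mid\mathcal F_s\}\leqslant\frac1{4k^2}+\frac1s,$$

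because the sum telescopes. Redefine $D_s=W_s-E(W_s\mid\mathcal F_s)$. This has conditional mean zero, and variance at most $1$ since $|W_s|\leqslant1$. Now (2) is at most $D_s+1/(4k^2)+1/s+1/n$, and we sum as before. □

## 7. FORECASTING WITH DISTRIBUTIONS

Foster & Vohra also allow the forecaster to announce a distribution $\mu_s$, determined by $X_1,\ldots,X_{s-1}$, and to be scored without drawing from it. For distributions with finite support, put

$$\tilde n_t(a)=\sum_{s\leqslant t}\mu_s(a),\qquad \tilde G_t(a)=\sum_{s\leqslant t}\mu_s(a)(X_s-a),\qquad \tilde C_t=\frac1t\sum_a\frac{\tilde G_t(a)^2}{\tilde n_t(a)},$$

omitting terms with $\tilde n_t(a)=0$. The score is $\tilde C_t$.

COROLLARY 3. *There is a distributional forecast on $A$ such that $\tilde C_t\leqslant b_t$ for every binary sequence and every $t$, with $b_t$ as in Theorem 1. On the growing grids of Corollary 1 there is one such that $\tilde C_t\to0$ uniformly over binary sequences.*

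*Proof.* Run the cycle rule against a fixed sequence, and let $\mu_s$ be the unconditional law of $f_s$. It depends only on $X_1,\ldots,X_{s-1}$. We have $\tilde n_t(a)=E\{n_t(a)\}$ and $\tilde G_t(a)=E[n_t(a)\{\rho_t(a)-a\}]$, so the Cauchy–Schwarz inequality gives

$$\tilde G_t(a)^2\leqslant\tilde n_t(a)\,E[n_t(a)\{\rho_t(a)-a\}^2].$$

Thus $\tilde C_t\leqslant E(C_t)$, and Theorem 1 or Corollary 1 applies. □

The cycle rule consults its own past forecasts, as the game permits, whereas the probabilities in the rule of Foster & Vohra depend on past outcomes alone. That feature can also be had, by fixing $k$ and drawing each $f_s$ afresh from the $\mu_s$ of Corollary 3. To see this, let $G_t(a)=n_t(a)\{\rho_t(a)-a\}$. Against any strategy of Nature,

$$G_t(a)-\tilde G_t(a)=\sum_{s\leqslant t}\{I(f_s=a)-\mu_s(a)\}(X_s-a),$$

where $I$ is the indicator function. The terms have mean zero, are uncorrelated and are bounded by $1$, so the sum is $o_p(t)$. Using $|\rho_t(a)-a|\leqslant1$ and then the Cauchy–Schwarz inequality, we obtain

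$$C_t\leqslant\frac1t\sum_a|G_t(a)|\leqslant\tilde C_t^{1/2}+o_p(1)\leqslant k^{-1/2}+o_p(1).$$

This rule is therefore ε-calibrated for $k>1/\varepsilon^2$, which matches the grid size in Theorem 1 of Foster & Vohra.

## 8. DISCUSSION

The proof shows where randomisation enters. By (2), the calibration score is essentially the amount by which a forecaster loses to his own corrections. A deterministic forecaster would like a forecast that correction leaves unchanged, and there need not be one. There is always a set of forecasts that correction merely permutes, and a fair draw from that set serves the same purpose.

The simplicity has a price. The points of a cycle may be far apart, whereas the rule of Foster & Hart (2021) randomises only between neighbours. We also claim no new rate of convergence: bounds of the order in Corollary 2 are already in Foster & Hart (2023). The gain is in the argument, in which the probabilities are equal, the realised score is handled directly, and two outcomes are treated in the same way as many.

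## REFERENCES

BLACKWELL, D. (1956). An analog of the minimax theorem for vector payoffs. *Pac. J. Math.* **6**, 1–8.

BLUM, A. & MANSOUR, Y. (2007). From external to internal regret. *J. Mach. Learn. Res.* **8**, 1307–24.

DAWID, A. P. (1982). The well-calibrated Bayesian. *J. Am. Statist. Assoc.* **77**, 605–13.

FISHELSON, M., KLEINBERG, R., OKOROAFOR, P., PAES LEME, R., SCHNEIDER, J. & TENG, Y. (2025). Full swap regret and discretized calibration. arXiv:2502.09332.

FISHELSON, M. & MOHRI, M. (2026). High-dimensional online calibration from harmonic weights. arXiv:2610.07740.

FOSTER, D. P. (1999). A proof of calibration via Blackwell's approachability theorem. *Games Econ. Behav.* **29**, 73–8.

FOSTER, D. P. & HART, S. (2021). Forecast hedging and calibration. *J. Polit. Econ.* **129**, 3447–90.

FOSTER, D. P. & HART, S. (2023). 'Calibeating': Beating forecasters at their own game. *Theor. Econ.* **18**, 1441–74.

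FOSTER, D. P. & VOHRA, R. V. (1998). Asymptotic calibration. *Biometrika* **85**, 379–90.

FUDENBERG, D. & LEVINE, D. K. (1999). An easier way to calibrate. *Games Econ. Behav.* **29**, 131–7.

HART, S. (2025). Calibrated forecasts: The minimax proof. In *Matching, Dynamics and Games for the Allocation of Resources*, Ed. M. A. Khan, N. Sagara and A. J. Zaslavski, pp. 153–9. Springer. arXiv:2209.05863.

HART, S. & MAS-COLELL, A. (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica* **68**, 1127–50.

MANNOR, S. & STOLTZ, G. (2010). A geometric proof of calibration. *Math. Oper. Res.* **35**, 721–7.

OAKES, D. (1985). Self-calibrating priors do not exist. *J. Am. Statist. Assoc.* **80**, 339.

PENG, B. (2025). High dimensional online calibration in polynomial time. arXiv:2504.09096.

WELFORD, B. P. (1962). Note on a method for calculating corrected sums of squares and products. *Technometrics* **4**, 419–20.

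ZHANG, B. H., ANAGNOSTIDES, I., FARINA, G. & SANDHOLM, T. (2024). Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. arXiv:2402.09670.
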